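# A Mixture of Autoregressions of Fixed Size Can Approximate Any Stationary Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mixtures of autoregressions (MixAR models) are known to be flexible when the number of components grows. We ask what restrictions remain when the model is kept small. We show that with two components and two lags, that is, with eleven free parameters, the stationary distributions are already dense in the set of all distributions on the line. Observed at a sufficiently low sampling rate, the same family approximates the finite-dimensional distributions of every stationary process. We also determine exactly which processes it approximates along whole trajectories: these are the stationary functions of i.i.d. sequences. All the approximating models are geometrically ergodic. The sampling interval cannot be kept bounded for any fixed model size. For stationary distributions, three components and one lag also suffice.

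KEY WORDS: Mixtures of autoregressions, parsimony, stationary distribution, universal approximation, Bernoulli processes, geometric ergodicity.

## 1 Introduction

A time series model with few parameters is normally expected to restrict what can be observed. A Gaussian autoregression, for example, has a Gaussian histogram, and it stays Gaussian when only every $k$-th value is recorded. For non-linear models the corresponding restrictions are seldom known, since the stationary distribution and the $k$-step transition law rarely have closed forms.

This paper studies the question for the MixAR models of Zeevi, Meir and Adler (2000). Informally, the model with two components and two lags is

$$
X_t=\begin{cases}\theta_{1,1}X_{t-1}+\theta_{1,2}X_{t-2}+\theta_{1,0}+\sigma_1\varepsilon_t&\text{w.p. } g(X_{t-1},X_{t-2}),\\ \theta_{2,1}X_{t-1}+\theta_{2,2}X_{t-2}+\theta_{2,0}+\sigma_2\varepsilon_t&\text{otherwise,}\end{cases}\tag{1}
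$$

where the noise is Gaussian and $g$ is the logistic function of an affine form. Those authors show that MixAR models approximate general prediction functions if the number of components is large enough. Their examples use at most three components, and they argue that a count of parameters may be a poor measure of the complexity of such a model.

This suggests the following question. *Once the numbers of components and lags are fixed, which stationary distributions can a MixAR process have, and which dynamics can it show at a lower sampling rate?* It turns out that, up to an arbitrarily small error, (1) can already produce all of them.

The paper makes four contributions.

1. Sampled every $k$ steps, model (1) can imitate the conditional laws of any finite Markov chain on the line (Theorem 4.1).
2. Its stationary distributions are dense in all distributions, and its sampled versions are weakly dense in all stationary processes (Theorem 4.2).
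3. The processes that it can follow along entire trajectories are characterized exactly (Theorem 4.3).
4. The sampling interval must be allowed to grow (Theorem 5.1). For stationary distributions, the second lag can be exchanged for a third component (Theorem 5.2).

Section 2 fixes the definitions and Section 3 reviews related work. The results are stated in Sections 4 and 5. Section 6 explains the construction, and Section 7 lists what remains open. Proofs are in Appendix A, and Appendix B gives the coefficients of the model.

## 2 Model Formulation

Write $X_{t-d}^{t-1}=(X_{t-1},\dots,X_{t-d})$ and $\psi(z)=1/(1+e^{-z})$.

**Definition 2.1** *A real valued process $\mathbb X$ is* MixAR$(m;d)$ *if, given its past and $X_{t-d}^{t-1}=\mathbf x$, the variable $X_t$ has law*

$$
\sum_{j=1}^m g_j(\mathbf x)\,\mathcal N(\boldsymbol\theta_j^T\mathbf x+\theta_{j,0},\sigma_j^2),\qquad g_j(\mathbf x)=\frac{\exp(\mathbf a_j^T\mathbf x+b_j)}{\sum_i\exp(\mathbf a_i^T\mathbf x+b_i)},
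$$

*with all $\sigma_j>0$. We denote by $\mathcal M$ the class of stationary, geometrically ergodic* MixAR$(2;2)$ *processes with $\sigma_1=\sigma_2$.*

Stationary processes are indexed by $\mathbb Z$. A *sampled version* of $\mathbb X$ is a process $(X_{kt})_{t\in\mathbb Z}$ with $k\ge1$.

**Definition 2.2** *A stationary process $\mathbb Y$ is a* Bernoulli process *if it has the law of $Y_t=f(\dots,Z_{t-1},Z_t,Z_{t+1},\dots)$ for a measurable $f$ and an i.i.d. sequence $(Z_t)$.*

This class contains all linear processes with i.i.d. innovations, including those with long memory. It also contains the usual stationary solutions of GARCH and bilinear equations.

For laws $\mu,\nu$ on $\mathbb R^n$ we use the transport distance

$$
W_n(\mu,\nu)=\inf\ \mathbb E\,\frac1n\sum_{i=1}^n\min(1,|X_i-Y_i|),
$$

where the infimum is over all couplings of $\mu$ and $\nu$.

**Remark 2.1** Duplicating components and adding zero coefficients embeds MixAR$(m;d)$ in every larger class. Approximation results therefore extend to all larger models.

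## 3 Relation to Other Work

The published approximation theorems for these models that we know of let the size of the model grow. This is the case in Zeevi, Meir and Adler (2000, Theorem 6.1) for prediction functions, and in Norets (2010) for conditional densities. In the related model of Kalliovirta, Meitz and Saikkonen (2015) the stationary distribution is a mixture of $m$ Gaussians, so arbitrary distributions again require $m\to\infty$. Two-component logistic mixtures such as (1) were also studied by Wong and Li (2001).

Bickel and Bühlmann (1996) found that the closure of the linear processes is unexpectedly large. Our question has the same form as theirs. Their processes, however, have unboundedly many coefficients and arbitrary innovation laws.

The closest precedents for a family of fixed size are deterministic. Storing information in the digits of a real number is an old device; see Piantadosi (2018) for a simple instance. Piecewise affine maps of the plane can simulate Turing machines [Koiran, Cosnard and Garzon (1994)]. Zhang, Lu and Zhao (2023) show that iterates of a ReLU network of fixed size approximate any Lipschitz function. Hofbauer and Keller (1990), and Rojas and Yampolsky (2020), control the long-run statistics of a quadratic map by choosing its parameter so as to steer one orbit. We borrow both ideas, storage in digits and steering of an orbit.

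The simulation results just cited start from a prepared initial state and allow no noise. An ergodic model forgets its initial state, so it must reload its instructions indefinitely and recover from every error. It must also produce randomness with a prescribed law. Here all this is done by two affine maps and one logistic gate.

The distance in Theorem 4.3 is Ornstein's $\bar d$, as extended to real valued processes by Gray, Neuhoff and Shields (1975). Its proof uses the idea of almost block independence from Shields (1979). The necessity half is a direct consequence of Ornstein's theory.

## 4 Approximation by Models of Fixed Size

We begin with finite Markov chains. For a transition matrix $P$, let $P_a^n$ be the law of the next $n$ states of the chain started at $a$.

**Theorem 4.1** *Let $P$ be a transition matrix on a finite set $\mathcal S\subset\mathbb R$, and put $A=2+\max_{a\in\mathcal S}|a|$. For every $n\ge1$ and $\delta>0$ there are $\mathbb X\in\mathcal M$ and $k\ge1$ with the following properties.*

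*(a) With probability at least $1-\delta$, there is an $a\in\mathcal S$ such that $|X_0-a|\le\delta$ and*
$$W_n\big(\mathrm{Law}(X_k,X_{2k},\dots,X_{nk}\mid X_0,X_{-1}),\,P_a^n\big)\le\delta .$$

*(b) $\mathbb Ee^{|X_0|}\le4e^{3A+2}$.*

**Remark 4.1** Since $\mathbb X$ is Markov of order two, the conditioning in (a) amounts to conditioning on the entire past, including the unsampled values. Thus the best $k$-step forecast of $\mathbb X$ is close to the best one-step forecast of the chain. The sampled process does not owe its apparent randomness to hidden deterministic structure.

**Theorem 4.2** *Every stationary real valued process $\mathbb Y$ is a limit, in finite-dimensional distributions, of sampled versions of members of $\mathcal M$. If $\mathbb E|Y_0|^q<\infty$ for some $q\ge1$, the absolute moments of order $q$ can be made to converge as well. In particular, the laws of $X_0$, for $\mathbb X\in\mathcal M$, are weakly dense in the probability measures on $\mathbb R$.*

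Convergence on finite windows says little about a single long trajectory. The next result concerns all times at once.

**Theorem 4.3** *Let $\mathbb Y$ be stationary, with $\mathbb E|Y_0|^q<\infty$ for some $q\ge1$. The following are equivalent.*

*(a) $\mathbb Y$ is a Bernoulli process.*

*(b) For every $\delta>0$ there are $\mathbb X\in\mathcal M$, $k\ge1$, and a jointly stationary coupling of $(X_{kt})$ and $(Y_t)$ such that $\mathbb E|X_{kt}-Y_t|^q\le\delta$ for all $t$.*

**Remark 4.2** 1. The last assertion of Theorem 4.2 involves no sampling. A histogram alone, whatever its shape or number of modes, cannot show that more than two components are needed.

2. With $q=2$, the autocovariances in Theorem 4.2 converge to those of $\mathbb Y$.

3. The proof that (b) implies (a) applies to geometrically ergodic Markov processes of any order. In the sense of Theorem 4.3, therefore, additional components and lags give no additional limits.

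## 5 On Sampling and Model Size

Sampling cannot be removed from the statements about dynamics, even for pairs of observations.

**Theorem 5.1** *For all $m,d,k$ there is a bounded stationary process $\mathbb Y$ such that the law of $(Y_0,Y_1)$ is not a weak limit of laws of $(X_0,X_k)$, with $\mathbb X$ stationary and* MixAR$(m;d)$.

Two components are necessary, since an ergodic model with one component is Gaussian. The second lag is not necessary for the density of stationary distributions.

**Theorem 5.2** *The stationary distributions of geometrically ergodic* MixAR$(3;1)$ *processes are weakly dense in the probability measures on $\mathbb R$.*

Together with Theorem 4.2, this decides the density of stationary distributions for every $(m,d)$ except $(2,1)$.

## 6 How the Model Works

This section is only a guide to the proof. A suitable affine function $w_t$ of $(X_t,X_{t-1})$ evolves, up to small noise, by one of two maps:

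$$
\text{stretch: } w\mapsto\Lambda(1-w),\qquad\qquad\text{shrink: } w\mapsto-w/\Lambda .
$$

Here $\Lambda$ is large, and the gate prefers to stretch when $w>3/4$. A stretch followed by a shrink is the map $w\mapsto w-1$. Starting from $u\in(3/4,1)$, the process therefore jumps to $\Lambda(1-u)$ and counts down to the fractional part of that number. By choosing $\Lambda$ we can make the successive fractional parts approximate any finite list, which we call the program. Each countdown moves $X$ by an amount that depends on its length, so the program steers $X$.

Near $w=0$ the gate shrinks many times in succession, which erases accumulated errors. Eventually it stretches by chance, and the program starts again.

An entry close to $3/4$ acts as a random test. It either continues the program or sends $w$ back to zero, with a probability that depends on $X$. A long sequence of tests measures $X$ and draws a nearly uniform random label. This is enough to perform one transition of a Markov chain. The random choice of component, which distinguishes MixAR from threshold models, thus supplies both the restarts and the randomness.

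## 7 Concluding Remarks

A bound on the size of a MixAR model restricts its dynamics over a fixed number of steps. From two components and two lags onward, it places no closed restriction on the stationary distribution or on the sampled dynamics.

These are existence results. The coefficients are extreme, the noise is very small and $k$ is very large, so they say nothing about the ease of fitting such models. We have not proved approximation of densities in total variation. We also do not know whether the stationary distributions of MixAR$(2;1)$ are dense, or whether Theorem 4.3 holds for a first-order model of fixed size.

## A Proofs of Theorems

**Proof of Theorem 4.1:** There are seven steps. Steps $1^0$ and $2^0$ design an idealized cycle that performs one transition of the chain. Step $3^0$ defines the model and proves its stability. Steps $4^0$ and $5^0$ show that the model can perform the cycle. Step $6^0$ shows that it does so in the stationary regime, and Step $7^0$ samples it.

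The law $P_a^n$ is continuous in $P$, so we may assume that all entries of $P$ are multiples of some $1/M$. There is then a map $F:\mathcal S\times\mathbb Z_M\to\mathcal S$ such that $F(a,l)$ has law $P(a,\cdot)$ when $l$ is uniform.

Choose $\eta>0$ so that distinct points of $\mathcal S$ are more than $10\eta$ apart and

$$
\eta':=2\eta e^{2A+2}\le\min(1/10,\delta/4),\qquad (4n+5)\eta\le\delta .
$$

We say that $x$ is *near* $a\in\mathcal S$ if $|x-a|\le3\eta$. Let $\bar x$ be the point of $[-A,A]$ closest to $x$, and put $\Delta(x)=|x-\bar x|$. The remaining constants are chosen in the order $\alpha,J,N_0,\beta,r,L$.

$1^0$. *A stopping rule.* Put $c_j=A-2Aj/J$ for $1\le j\le J$. Given $x\in\mathbb R$, perform independent trials with success probabilities

$$
q_j(x)=\psi\big(\alpha(x-c_j)-\log J\big)\quad(j<J),\qquad q_J=1,
$$

and let $K$ be the first success. We claim that $\alpha>0$ and $J$ can be chosen so that

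$$
\mathbb P(|c_K-\bar x|>\eta)\le\eta/2\quad\text{for all }x,\tag{2}
$$

and so that, for $|x|\le A-1$, the law of $K\bmod M$ is within $\eta$ of uniform in total variation.

If $c_j>\bar x+\eta$, then $x\le\bar x$ and $q_j\le e^{-\alpha\eta}/J$. Hence $\mathbb P(c_K>\bar x+\eta)\le e^{-\alpha\eta}$.

The event $c_K<\bar x-\eta$ is possible only if $\bar x-\eta>-A$, in which case $x\ge\bar x$. It requires failure at every $j$ with $c_j\in[\bar x-\eta,\bar x-\eta/2]$. For large $J$ there are at least $J\eta/(5A)$ such indices, each with $q_j\ge e^{\alpha\eta/2}/(2J)$. The event therefore has probability at most $\exp(-\eta e^{\alpha\eta/2}/(10A))$. Fixing $\alpha$ large gives (2) for all large $J$.

Now let $|x|\le A-1$. By (2), $\mathbb P(K=J)\le\eta/2$. For $j<J$ we have $q_j\le e^{2A\alpha}/J$, and for $j\le J-2$,

$$
\frac{\mathbb P(K=j+1)}{\mathbb P(K=j)}=(1-q_{j+1})e^{2A\alpha/J}\longrightarrow1
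$$

uniformly as $J\to\infty$. Grouping the indices in consecutive blocks of $M$ proves the second claim.

Define $y_j=F(a_j,\,j\bmod M)$, where $a_j$ is a point of $\mathcal S$ closest to $c_j$.

$2^0$. *The idealized cycle.* A *run* of length $\zeta\in(0,1]$ is a motion with velocity $\eta(2(\zeta-\tau)-1/8)$ for $0\le\tau\le\zeta$. Its total displacement is $\eta\zeta(\zeta-1/8)$. This vanishes at $\zeta=1/8$, and takes every value in $[-\eta/256,\eta/256]$ as $\zeta$ ranges over $[1/16,3/16]$.

A *program* is a list $u_1,\dots,u_N$ in $(0,1)$. With $u_0=0$, it prescribes $N$ consecutive runs. Run $i$ has length $1-u_{i-1}$, and the entry $u_i$ is read at its end. Let $D(\tau)$ be the displacement up to time $\tau$.

Our program begins with $N_0$ entries equal to $7/8$. The first $N_0+1$ runs form the *hold*. It lasts $T=1+N_0/8$, and $|D|\le\eta$ throughout it.

The program continues with $J$ groups. Group $j$ consists of finitely many free entries in $[13/16,15/16]$, followed by one *test* entry. The test entry equals $3/4$ if $j<J$ and $1/4$ if $j=J$. Let $\tau_j$ be the time at which it is read. We choose the free entries so that

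$$
D(\tau_j)=y_j-c_j,\qquad |D|\le2A\ \text{ throughout}.
$$

The time $T'=\tau_J-T$ does not depend on $N_0$. Choose $N_0$ so that

$$
(n+1)(T'+1)\le\eta T.\tag{3}
$$

The *ideal cycle* from $x$ follows the path

$$
x(\tau)=e^{-\beta\tau}x+\int_0^\tau e^{-\beta(\tau-s)}\,dD(s).
$$

On reaching $\tau_j$ with $j<J$, it stops with probability $\psi(\alpha(x(\tau_j)-y_j)-\log J)$. It always stops at $\tau_J$. Let $K$ be the stopping index and $x'$ the final value.

When $\beta=0$, the stopping probabilities are the $q_j(x)$. As $\beta\to0$, the difference $x(\tau)-e^{-\beta\tau}x-D(\tau)$ tends to zero uniformly in $x$ and $\tau\le\tau_J$. We can therefore fix $\beta\in(0,1)$ so that the following hold.

* **(I1)** $|x(\tau)|\le|x|+2A+1$ for all $x$ and $\tau\le\tau_J$.
* **(I2)** For every $x$, with probability at least $1-\eta$, we have $|c_K-\bar x|\le\eta$ and $|x'-y_K|\le\Delta(x)+2\eta$.
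* **(I3)** If $x$ is near $a$, then $|x(\tau)-a|\le4.5\eta$ during the hold. Moreover, $x'$ can be coupled with $a'\sim P(a,\cdot)$ so that $|x'-a'|\le2\eta$ with probability at least $1-3\eta$.

For the first inequality in (I2), use (2) and continuity when $|x|\le2A$. When $x>2A$, each stopping probability is at least $q_j(A)$. When $x<-2A$, each is at most $q_j(-A)$. So (2) applies in those cases too. The second inequality follows from $|e^{-\beta\tau}x-\bar x|\le\Delta(x)+\beta\tau A$. For (I3), note that $|c_K-x|\le\eta$ forces $a_K=a$, while $K\bmod M$ is within $2\eta$ of uniform.

$3^0$. *The model and its stability.* Let $L$ be a large integer, and put $\Gamma=\log L$ and $\sigma=L^{-N-5}$. The number $\Lambda\in[L,L+1]$ will be chosen in Step $4^0$. From now on, $o(1)$ and $O(\cdot)$ refer to $L\to\infty$ with the other constants fixed.

Take independent standard logistic variables $\xi_t$ and standard Gaussian variables $\varepsilon_t$. Define

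$$
w_{t+1}=\sigma\varepsilon_{t+1}+\begin{cases}\Lambda(1-w_t)&\text{if }\ \Gamma(w_t-\frac34)-\alpha X_t>\xi_t\quad\text{(stretch)},\\ -w_t/\Lambda&\text{otherwise}\quad\text{(shrink)},\end{cases}\tag{4}
$$

$$
X_{t+1}=\Big(1-\frac{\beta}{2\Lambda}\Big)X_t-\frac\eta\Lambda\Big(\frac{2w_{t+1}}{\Lambda^2}+\frac1{16}\Big).\tag{5}
$$

By (5), $(X_t,w_t)$ is an invertible affine function of $(X_t,X_{t-1})$. Thus $\mathbb X$ is MixAR$(2;2)$ with equal variances; see Appendix B.

Put $|w|_*=\max(w,\frac12-w/\Lambda)$, which is 1-Lipschitz. With $\kappa=\beta/(12\eta)$, define

$$
U_t=\max\big(|w_t|_*/\Lambda,\ \kappa|X_t|\big),\qquad U_t^+=\max\big(U_t,\ 2+2|\xi_t|/\Gamma\big).
$$

We claim that, for large $L$,

$$
U_{t+1}\le U_t^+-\frac\beta{2\Lambda}+\sigma|\varepsilon_{t+1}|.\tag{6}
$$

Let $w'$ be the value of $w_{t+1}$ before noise is added. After any shrink, and after a stretch from $w_t\ge1$, direct calculation gives $|w'|_*\le\max(|w_t|_*-\frac12,\,2)$. After a stretch from $w_t<1$, the gate inequality and $\Gamma\ge4\alpha/\kappa$ give

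$$
0<w'/\Lambda=1-w_t\le\tfrac14+\tfrac14U_t+|\xi_t|/\Gamma\le\tfrac34U_t^+ .
$$

In all cases, therefore, $|w_{t+1}|_*/\Lambda\le U_t^+-1/(2\Lambda)+\sigma|\varepsilon_{t+1}|$. Since $|w|\le\Lambda|w|_*$, equation (5) gives

$$
\kappa|X_{t+1}|\le\Big(1-\frac\beta{2\Lambda}\Big)U_t^++\frac\beta{12\Lambda}\big(3U_t^++2\sigma|\varepsilon_{t+1}|\big).
$$

As $U_t^+\ge2$, this proves (6).

Let $V_t=L^{U_t/4}$. Using $\mathbb Ee^{|\xi_t|/2}\le4$ in (6), we obtain, for large $L$,

$$
\mathbb E[V_{t+1}\mid X_t,w_t]\le(1-1/L)V_t+4L^{1/2}.
$$

The two-step kernel has a positive continuous density. So the chain is irreducible and aperiodic, and compact sets are small. The level sets of $V$ are compact. Under these conditions the displayed drift inequality implies geometric ergodicity, and $\mathbb EV_0\le4L^{3/2}$ in the stationary regime [Meyn and Tweedie (1993), Theorems 15.0.1 and 14.3.7]. In that regime,

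$$
\mathbb P(U_0>6+y)\le4L^{-y/4},\qquad y>0.\tag{7}
$$

The *clipped chain* is obtained by truncating $\xi_t$ to $[-2\Gamma,2\Gamma]$ and $\varepsilon_t$ to $[-L,L]$. A truncation has probability $O(L^{-2})$ per step. The two chains therefore agree over $O(L^{11/8})$ steps with probability $1-o(1)$.

By (6), the clipped chain preserves the bound $U\le7$, which implies $|X|\le R:=7/\kappa$. Under this bound it always stretches from $w\ge3$ and always shrinks from $w\le-2$. Its gate probabilities for $w\in[-1,2]$ are those of the original chain.

$4^0$. *Storing the program in $\Lambda$.* For $j<J$, replace test entry $j$ by

$$
\tfrac34+(\alpha y_j+\log J)/\Gamma .
$$

This changes it by $o(1)$. Keep the notation $u_i$ for the modified entries. Put $v_0=0$, and let $v_i$ be the fractional part of $\Lambda(1-v_{i-1})$. We claim that some $\Lambda\in[L,L+1]$ satisfies

$$
v_i\in I_i:=[u_i-2/L,\,u_i+2/L]\qquad(1\le i\le N).
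$$

We construct nested closed intervals of values of $\Lambda$, the $i$-th of which is mapped continuously onto $I_i$ by $v_i$. The first is $L+I_1$. On the $i$-th interval,

$$
\Lambda(1-v_i)=L(1-v_i)+(\Lambda-L)(1-v_i).
$$

The first term ranges over an interval of length 4, and the second lies in $[0,1]$. The sum thus ranges over an interval of length at least 3, which contains an integer translate of $I_{i+1}$. By continuity, some closed subinterval is mapped exactly onto that translate. This proves the claim, and we fix such a $\Lambda$.

$5^0$. *One cycle of the model.* We work with the clipped chain and $U\le7$. All estimates are conditional on the past and uniform in it. A *capture* is a shrink from $w\in[-2,3]$. A *launch* is a stretch from $|w|\le L^{-N-2}$. A *cycle* is the period from one launch to the next.

After a capture, $|w|\le4/L$ until the next stretch. During this rest, the probability of stretching at each step lies between two positive multiples of $L^{-3/4}$. With probability $1-O(L^{-3/4})$, the rest therefore lasts between $N+3$ and $L^{7/8}$ steps. It then ends in a launch, because $3\Lambda^{-N-3}+2\sigma L\le L^{-N-2}$. During such a rest $X$ changes by $o(1)$.

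Next consider the following noiseless orbit from $w=0$. Run $i$ begins with a stretch from $v_{i-1}$ to $z=\Lambda(1-v_{i-1})$. It continues with $\lfloor z\rfloor$ stretch–shrink pairs and ends at $v_i$. Apart from the launch, this orbit stretches only from $w\ge1/2$. It shrinks only from $w\le-\Lambda/5$.

The orbit has at most $3NL$ steps. The product of the slopes along any part of it is at most $\Lambda^{N+1}$ in modulus. As long as the chain makes the same choices after a launch, its distance from the orbit is at most

$$
\Lambda^{N+1}\big(L^{-N-2}+3NL\cdot\sigma L\big)=O(1/L).
$$

Consequently, before the end of the program, it can make a different choice only by being captured. At the final entry $1/4$ it is captured with probability $1-O(L^{-1/2})$. No capture is possible in the first $L$ steps. We have shown:

* **(C1)** With probability $1-O(L^{-1/2})$, a launch is followed by another after at least $L$ and at most $2\Lambda(T+T'+1)$ steps.

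The sum of $w$ over the first $2l$ steps of a run is $-\Lambda(lz-l^2/2)+O(\Lambda^2)$. Put $\tau=l/\Lambda$ and $\zeta=z/\Lambda$. The last term of (5), summed over these steps, is then

$$
\eta(2\zeta\tau-\tau^2-\tau/8)+o(1).
$$

This is the displacement of the run in Step $2^0$. Summing the linear recursion (5) by parts shows that, $t$ steps after a launch at $X=x$, we have $X=x(t/2\Lambda)+o(1)$ for as long as the program is followed.

Apart from the launch and the tests, the orbit has at most $3N$ points in $[-2,3]$. All of them exceed $13/16-o(1)$. A capture elsewhere than at a test therefore has probability $o(1)$. At test $j<J$, the probability of capture is

$$
\psi\big(\alpha X-\Gamma(w-\tfrac34)\big)=\psi\big(\alpha(x(\tau_j)-y_j)-\log J\big)+o(1).
$$

We have shown:

* **(C2)** A cycle launched at $X=x$ can be coupled with the ideal cycle from $x$ so that, with probability $1-o(1)$, their durations, paths and final values differ by $o(1)$. Time is measured in units of $2\Lambda$ steps.

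The same argument gives (C2) conditionally on the past at any time in the hold up to which the program has been followed.

$6^0$. *The stationary regime.* Start the stationary chain at time $-t_0$, where $t_0=\lfloor L^{11/8}\rfloor$. By (7), outside an event of probability $o(1)$ we may assume $U_{-t_0}\le7$ and use the clipped chain.

While $w$ stays outside $[-2,1]$ and no capture occurs, $|w|_*$ falls by at least $1/3$ per step. Since $|w|_*\le7\Lambda$, any $22L$ consecutive steps contain a capture or a visit to $[-2,1]$. At each such visit the probability of capture is at least a constant times $L^{-1/4}$. The first $t_0/2$ steps contain a number of such blocks of order $L^{3/8}$. Hence, with probability $1-o(1)$, a capture and then a launch occur before time 0.

Apply (C1) to the following $O(L^{3/8})$ cycles. The total probability of failure is $O(L^{-1/8})$. Thus, with probability $1-o(1)$, there is a launch in $[0,\,2\Lambda(T+T'+1)]$.

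Let $x_1,x_2,\dots$ be the values of $X$ at the successive launches from time 0 onward. We consider only $r+1$ cycles, with $r$ fixed, so (C2) applies to all of them outside an event of probability $o(1)$. Put

$$
\phi(x)=e^{\Delta(x)}\,\mathbb I_{\{\Delta(x)>0\}} .
$$

On the event in (I2) we have $\Delta(x_{i+1})\le\max(\Delta(x_i)-1,0)$, because $|y_K|\le A-2$. On its complement, (I1) gives $\Delta(x_{i+1})\le\Delta(x_i)+2A+2$. It follows that

$$
\mathbb E\phi(x_{i+1})\le(e^{-1}+\eta')\,\mathbb E\phi(x_i)+\eta'+o(1),
$$

and therefore

$$
\mathbb E\phi(x_i)\le2^{1-i}e^R+2\eta'+o(1).\tag{8}
$$

By (I2), the probability that $x_{i+1}$ is not near a point of $\mathcal S$ is at most $\mathbb E\phi(x_i)+2\eta$. For large $r$, the expected number of such launches among the first $r+1$ is thus at most $3\eta'r$.

Call a time $t$ *good* if there is a launch at a time $t'$ such that:

* $(t-t')/2\Lambda$ lies in $[\eta T,(1-\eta)T]$;
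* $U_{t'}\le7$, and $X_{t'}$ is near a point of $\mathcal S$;
* between $t'$ and $t$ the program is followed and no truncation occurs.

This definition is shift invariant and depends only on the history up to time $t$.

By (3) and (C2), the cycles last between $T-o(1)$ and $(1+\eta)T$ units. The window $[0,2\Lambda rT]$ therefore contains at least $r/(1+\eta)-2$ complete cycles. Each one launched near $\mathcal S$ supplies $(1-2\eta)T-o(1)$ units of good times. By stationarity, for $r$ and then $L$ large,

$$
\mathbb P(0\text{ is good})\ge1-4\eta'\ge1-\delta .
$$

We now prove (b) by averaging over the same window. During cycle $i$, (I1) gives $e^{|X|}\le e^{3A+2}(1+\phi(x_i))$. The time before the first launch contributes at most $2e^R/r$ to the average. By (7), $\mathbb Ee^{2|X_0|}$ is bounded uniformly in large $L$, so the exceptional events contribute $o(1)$ by the Cauchy–Schwarz inequality. Now (8) gives $\mathbb Ee^{|X_0|}\le4e^{3A+2}$ for $r$ and then $L$ large.

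$7^0$. *Sampling.* Put $k=\lfloor2\Lambda T\rfloor$. Condition on a history for which time 0 is good, with launch value near $a$. Then $|X_0-a|\le5\eta$.

With conditional probability $1-o(1)$, (C2) applies to the current cycle and to the next $n$. Each of these cycles lasts between $T-o(1)$ and $T+T'+1$ units. By (3) and the definition of a good time, time $ik$ then lies in the hold of the $i$-th subsequent cycle, for every $i\le n$.

Applying (I3) successively, we couple the process with a chain $S_1,\dots,S_n$ of law $P_a^n$. With probability at least $1-4n\eta$, we have $|X_{ik}-S_i|\le5\eta$ for all $i\le n$. The $W_n$ distance is therefore at most $(4n+5)\eta\le\delta$. By the Markov property, the conditional law given the history is the conditional law given $(X_0,X_{-1})$. This proves (a). ■

**Proof of Theorem 4.2:** By truncation and a diagonal argument, we may assume $|Y_t|\le B$.

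Fix $\ell$. Approximate the law of $(Y_1,\dots,Y_\ell)$, to within $1/\ell$ in $W_\ell$, by the uniform law on finitely many vectors. Choose them so that all their coordinates are distinct and lie in $[-B-1,B+1]$. Let $\mathcal S$ be the set of these coordinates. Let $P$ move along the current vector and, at its end, start a new one chosen uniformly. Apply Theorem 4.1 with $n=\ell^2$ and $\delta=1/\ell$.

Cut $\{1,\dots,n\}$ after each position congruent to $h$ modulo $\ell$. Let $Q_{\ell,h}$ be the law obtained by filling the pieces with independent stretches of $\mathbb Y$. The incomplete pieces at the two ends occupy a fraction at most $2/\ell$ of the positions. Hence, with probability at least $1-1/\ell$,

$$
\min_hW_n\big(\mathrm{Law}(X_k,\dots,X_{nk}\mid X_0,X_{-1}),\,Q_{\ell,h}\big)\le4/\ell .\tag{9}
$$

Let $G$ be a bounded Lipschitz function on $\mathbb R^p$, and average it over all windows of length $p$ in $\{1,\dots,n\}$. This average is Lipschitz for the cost defining $W_n$, with a constant independent of $n\ge2p$. Under $Q_{\ell,h}$ its mean is $\mathbb EG(Y_1,\dots,Y_p)+O(1/\ell)$. Under the sampled process its mean is $\mathbb EG(X_k,\dots,X_{pk})$, by stationarity.

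Thus (9) gives convergence of the finite-dimensional distributions as $\ell\to\infty$. The bound in Theorem 4.1(b) is uniform in $\ell$, so moments converge as well. ■

**Proof of Theorem 4.3:** $1^0$. *(a) implies (b).* A truncation of $\mathbb Y$ is again Bernoulli, and it is close to $\mathbb Y$ in $L^q$. A stationary coupling with the truncation extends to one with $\mathbb Y$ by conditionally independent gluing. So assume that $\mathbb Y$ is bounded, and put

$$
e(\omega)=\mathbb E\big|Y_0-\mathbb E[Y_0\mid Z_{-\omega},\dots,Z_\omega]\big| .
$$

By martingale convergence, $e(\omega)\to0$.

Cut $\{1,\dots,p\}$ into $b$ intervals. On each interval, recompute $\mathbb Y$ using the original $Z_t$ inside it and a fresh independent sequence outside it. The resulting pieces are independent. At positions farther than $\omega$ from the cuts and the ends, the conditional expectation above is unchanged. The law with independent pieces is therefore within

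$$
2e(\omega)+2\omega b/p\tag{10}
$$

of the law of $(Y_1,\dots,Y_p)$ in $W_p$.

Take the models from the preceding proof. By (9) and (10),

$$
\mathbb E\,W_n\big(\mathrm{Law}(X_k,\dots,X_{nk}\mid X_0,X_{-1}),\ \mathrm{Law}(Y_1,\dots,Y_n)\big)\longrightarrow0\quad\text{as }\ell\to\infty .
$$

Divide the sampled process into blocks of length $n$. Conditionally on the state preceding each block, couple the block optimally with a vector of law $\mathrm{Law}(Y_1,\dots,Y_n)$, using fresh auxiliary randomness. Each such vector has that law given everything constructed earlier, so the vectors are independent. By (10), their concatenation is close to $\mathbb Y$.

It follows that the $W_{rn}$ distance between the first $rn$ values of the two processes tends to zero as $\ell\to\infty$, uniformly in $r$. Average the couplings over shifts and take a weak limit as $r\to\infty$. This gives jointly stationary couplings with $\mathbb E\min(1,|X_0-Y_0|)\to0$. The uniform exponential moment in Theorem 4.1(b) upgrades this to convergence in $L^q$.

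$2^0$. *(b) implies (a).* We use three classical facts.

* A finite valued, stationary, absolutely regular process is Bernoulli [Friedman and Ornstein (1970)].
* Bernoulli processes on a finite alphabet are closed under $\bar d$, the infimum of $\mathbb P(X_0\ne Y_0)$ over stationary couplings [Ornstein (1974)].
* A process generated by an increasing sequence of finite valued Bernoulli factors is Bernoulli [Ornstein (1974)].

Geometric ergodicity implies absolute regularity, which is preserved by sampling and quantization. Quantize by a finite partition into intervals whose endpoints are not atoms of $Y_0$. By (b), the quantized $\mathbb Y$ is a $\bar d$ limit of Bernoulli processes, and so is Bernoulli. A refining sequence of such partitions generates $\mathbb Y$, which proves (a). ■

**Proof of Theorem 5.1:** Fix $p>m(d+1)+d$. An *itinerary* is a choice of component at each of the times $1,\dots,pk$. For a fixed itinerary and initial state, the recursion produces a Gaussian vector $(X_k,\dots,X_{pk})$. Its mean is a polynomial function of the AR coefficients and the initial state, which together have fewer than $p$ coordinates. The possible means therefore form a semialgebraic set of dimension less than $p$. Its closure $\Omega$ has Lebesgue measure zero.

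Choose $\mathbf y\in\mathbb R^p\setminus\Omega$ with distinct coordinates. Let $\mathbb Y$ repeat these coordinates cyclically, with a uniform phase. Suppose that its pair law were a limit of the stated kind. Each value of $\mathbb Y$ determines the next. So for every $\epsilon>0$, some model would place $(X_k,\dots,X_{pk})$ within $\epsilon$ of $\mathbf y$ in each coordinate, with probability at least $1/(2p)$.

Condition on the initial state and take a union bound over itineraries. One of the Gaussian vectors above must give this cube probability at least $c=(2p)^{-1}m^{-pk}$. Each of its coordinates then has standard deviation at most $\epsilon/c$. By Chebyshev's inequality, each coordinate of its mean is within $\epsilon(1+c^{-3/2})$ of that of $\mathbf y$. Letting $\epsilon\to0$ gives $\mathbf y\in\Omega$, a contradiction. ■

**Proof of Theorem 5.2:** The class is invariant under invertible affine changes of variable. It therefore suffices to approximate a law $\mu$ on $[13/16,15/16]$.

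Use (4) with $\alpha=0$, so that $w$ is itself a MixAR$(2;1)$ process. Take a program with $u_1,\dots,u_{N-1}\in[13/16,15/16]$ and $u_N=1/4$. Steps $3^0$ and $4^0$ of the proof of Theorem 4.1 apply unchanged, as do the statements about captures and launches in Steps $5^0$ and $6^0$. Let $\pi$ be the stationary law of $w$, and let $g(w)=\psi(\Gamma(w-\frac34))$.

$1^0$. *The points from which the chain stretches.* A *rate* will mean a stationary probability per step. Thus $g(w)\pi(dw)$ is the rate of stretches from $dw$. Say that the chain is *on schedule* after a capture for as long as it only rests, launches, follows the program and is captured again, with no truncation.

Let $\rho$ be the rate of on-schedule launches. Step $6^0$ bounds $\rho$ below by a positive multiple of $1/L$. Each launch is followed, with probability $1-o(1)$, by $L$ steps without a launch, so $\rho=O(1/L)$.

Let $\rho'$ be the rate of leaving the schedule, which equals the rate of returning to it. The chain leaves by a truncation, by a stretch at the final entry, or by ending a rest too early. Hence

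$$
\rho'=O(L^{-2})+O(\rho L^{-1/2})+O\big((\rho+\rho')L^{-3/4}\big),
$$

and so $\rho'=O(L^{-3/2})$.

Fix $\lambda>0$ and give a stretch from $w$ the weight $e^{-\lambda w}$. We show that the stretches off schedule have weighted rate $o(\rho)$.

* On $[-2,1]$ the odds of a stretch are at most $L^{1/4}$, and a shrink restores the schedule unless a truncation occurs. These stretches have rate $O(L^{-5/4})$.
* Stretches from $w>1$ form descending sequences $w,w-1,\dots$, up to noise, each of total weight $O(1)$. Each sequence ends in a capture, a truncation, or a stretch from $[-2,1]$. Their weighted rate is thus also $O(L^{-5/4})$.
* For $w<-2$ and large $L$, we have $e^{-\lambda w}g(w)\le e^{2\lambda}L^{-11/4}$.

After a launch the whole program is followed with probability $1-o(1)$. Writing $\delta_u$ for a unit mass at $u$, we conclude that $\rho^{-1}e^{-\lambda w}g(w)\pi(dw)$ converges weakly to

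$$
\delta_0+\sum_{i<N}e^{-\lambda u_i}\delta_{u_i}+\sum_{i\le N}\sum_{l\ge1}e^{-\lambda(u_i+l)}\delta_{u_i+l}.\tag{11}
$$

Choose $\lambda$ large. Then choose $N$ large, with the empirical law of $u_1,\dots,u_{N-1}$ close to the normalization of $e^{\lambda u}\mu(du)$. The normalization of (11) is then as close to $\mu$ as we wish. Fix $L$ large accordingly, with $\Gamma>\lambda$.

$2^0$. *The third component.* Give the shrink and the stretch the logits $0$ and $\Gamma(w-\frac34)$. Add a component $w\mapsto w+\sigma'\varepsilon$ with logit $\Gamma(w-\frac34)+H-\lambda w$.

If $\sigma'=0$, the new chain is the old one with geometric holding times of mean $1+e^{H-\lambda w}g(w)$. This function is bounded. The unique stationary law is therefore proportional to

$$
\big(1+e^{H-\lambda w}g(w)\big)\,\pi(dw),
$$

which is close to $\mu$ for large $H$. Fix such an $H$.

The probability of the third component is bounded away from one. The function $L^{|w|_*/(4\Lambda)}$ satisfies the drift inequality of Step $3^0$ for the old chain. The third component multiplies its expectation by at most $1+O(\sigma')$. A geometric drift inequality thus holds uniformly for small $\sigma'>0$.

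These MixAR$(3;1)$ processes are geometrically ergodic, and their stationary laws are tight. Their kernels are weakly continuous in $(w,\sigma')$, so any limit of the stationary laws as $\sigma'\to0$ is stationary for $\sigma'=0$. By uniqueness it is the law displayed above. ■

## B Specification of the Model in Theorem 4.1

Put $\gamma=1-\beta/(2\Lambda)$, $b=\eta/(16\Lambda)$ and $s=2\eta/\Lambda^3$. Equation (5) reads $w_t=(\gamma X_{t-1}-X_t-b)/s$. Substitution in (4) gives

$$
X_{t+1}=\begin{cases}(\gamma-\Lambda)X_t+\gamma\Lambda X_{t-1}-s\Lambda-(1+\Lambda)b-s\sigma\varepsilon_{t+1}&\text{w.p. }g_1,\\[2pt] (\gamma-\Lambda^{-1})X_t+\gamma\Lambda^{-1}X_{t-1}-(1+\Lambda^{-1})b-s\sigma\varepsilon_{t+1}&\text{w.p. }1-g_1,\end{cases}
$$

where

$$
g_1=\psi\Big(\Gamma\Big(\frac{\gamma X_{t-1}-X_t-b}{s}-\frac34\Big)-\alpha X_t\Big).
$$

The characteristic roots are $\gamma,-\Lambda$ for the first component and $\gamma,-1/\Lambda$ for the second. The first component is explosive, so the model lies outside the sufficient stability condition of Zeevi, Meir and Adler (2000, Theorem 5.2). Its ergodicity comes from (6).
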